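# What Helps to Forget? Tight Unlearning Complexity with Exact Derivatives and the Forget Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Van Waerebeke et al. (2025) compared the cost of certified unlearning with that of retraining for Lipschitz, strongly convex losses. They asked for lower bounds that cover higher-order methods, methods using the forget set, and data violating their distributional assumption. We settle the three questions together, for budgets up to a constant fraction of the dimension $d$. We give the algorithm the whole forget loss, and exact derivatives of every order of the retain loss. Its minimax excess risk after $T$ queries is still of order $\min\{1/T,\ \rho\kappa\sqrt{d/T}\}$, where $\rho$ is the relative size of the forget set and $\kappa$ the strength of the guarantee. Retraining or "noise and fine-tune" attains this rate with one stochastic retain gradient per step, so neither can be improved in its regime by more than a constant. If the budget only has to hold in expectation, a polynomial improvement becomes possible, even for exact unlearning. We determine that rate up to one logarithm.

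## 1 Introduction

A certified unlearning algorithm turns a trained model into one that reveals almost nothing about a designated part of the training data. It is useful only if it costs less than retraining. Van Waerebeke et al. (2025) measured the saving by the *unlearning complexity ratio* $T^U_e/T^S_e$, the minimax time to unlearn divided by the minimax time to retrain, at target excess risk $e$.

Write $u=e/e_0$ for the normalized target. They showed that adding noise and then fine-tuning gives a ratio $O(d\rho^2\kappa^2/u)$, and that the ratio is $\Omega(1)$ when $u\lesssim\rho^2\kappa^2$. The two thresholds differ by a factor $d$, and no lower bound is given above the smaller one. Their lower bound also rests on the sampling noise of the gradients. It says nothing about full-batch methods, Newton steps or gradients of the forget set, and later work has obtained faster rates for smooth losses with these very tools.

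We show that on the original function class, in high dimension, these tools do not improve the upper bound at all.

**Contributions.**

- We prove a lower bound for randomized algorithms that know the forget loss and query an exact local oracle for the retain loss (Theorem 1). It matches, up to a universal constant, what stochastic retain gradients already achieve. The dependence on $\epsilon$ and $\delta$ is sharp, including at $\delta=0$.
- For $d\gtrsim1/u$ we obtain the complexity ratio in all three regimes (Corollary 1 and Table 1).
- For budgets that hold in expectation, we show that $\epsilon$ is replaced by $\max\{\epsilon,T/d\}$, up to one logarithm (Theorem 2). Exact unlearning then costs about $\min\{1/u,(\rho d^2/u)^{2/3}\}$ queries.

| Regime | Target | Ratio (this paper) | Earlier lower bound (stochastic retain gradients only) |
|---|---|---|---|
| Trivial | $u\gtrsim\rho\kappa\sqrt d$ | $0$ | not needed |
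| Efficient | $d\rho^2\kappa^2\lesssim u\lesssim\rho\kappa\sqrt d$ | $\Theta(d\rho^2\kappa^2/u)$ | none |
| Inefficient | $u\lesssim d\rho^2\kappa^2$ | $\Theta(1)$ | $\Omega(1)$ if $u\lesssim\rho^2\kappa^2$ |

*Table 1. The phase diagram for a fixed budget and $d\gtrsim1/u$.*

## 2 Related Work

**Certified Unlearning.** The guarantee we study goes back to Ginart et al. (2019). "Noise and fine-tune" was adapted by Van Waerebeke et al. (2025) from Neel et al. (2021). Newton updates were analyzed by Guo et al. (2020) and Sekhari et al. (2021). Recently, Doikov and Koloskova (2026) obtained fast second-order rates for quasi-self-concordant losses. Van Waerebeke et al. (2026) showed that forget-set gradients beat every first-order method without them, on smooth losses at high accuracy. Theorem 1 implies that quantitative smoothness is necessary for such gains in high dimension.

**Lower Bounds for Unlearning.** Huang and Canonne (2023) treat algorithms with no access to the retained data. Regehr et al. (2026) nearly determine the statistical risk when computation is free, and Radić et al. (2026) bound the memory needed for forget-only unlearning. In nearby models, Ahn et al. (2022) bound the sensitivity of first-order methods to their initialization, and Menart and Nikolov (2025) bound the cost of optimizing with privatized gradients. Here the oracle is exact, the queries may depend freely on the forget set, and only the output is constrained. We know of no earlier matching lower bound in this setting.

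**Techniques.** Local oracles and max-type hard functions come from Nemirovski and Yudin (1983). We also borrow local smoothing (Guzmán and Nemirovski, 2015), random offsets that break ties (Braun et al., 2017) and random rotations (Woodworth and Srebro, 2016). The idea that adaptive queries to a rotated instance act like Gaussian vectors appears in Chewi et al. (2023).

The optimal noise levels are familiar from differential privacy (Hardt and Talwar, 2010; Steinke and Ullman, 2016), and our test is a relative of tracing attacks (Dwork et al., 2015). Exact unlearning through a coupling and rare recomputation is due to Ullah et al. (2021), who modify training. We apply that idea to an unmodified optimum. The new ingredients are a construction that hides a convex function from a local oracle, and a test that tolerates rare runs in which the hiding fails.

## 3 Problem Setup

**Notations.** Norms are Euclidean. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $c,C$ are positive universal constants. We write $\mathrm e$ for Euler's number and $t_+=\max\{t,0\}$.

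### 3.1 Learning and Unlearning Setups

Let $\Theta\subset\mathbb R^d$ be the centered ball of radius $L/2\mu$, and let $e_0=L^2/8\mu$. The class $\mathcal F_{sc}$ consists of the differentiable functions on $\mathbb R^d$ that are $L$-Lipschitz and $\mu$-strongly convex on $\Theta$.

An *instance* is a retain loss $\mathcal L_r$ and a forget loss $\mathcal L_f$, both in $\mathcal F_{sc}$. The forget fraction $r_f\in(0,1/2]$ is fixed, and $\rho=r_f/(1-r_f)$. The trained model $\theta^*$ minimizes $(1-r_f)\mathcal L_r+r_f\mathcal L_f$ over $\Theta$, and $\theta_r^*$ minimizes $\mathcal L_r$ over $\Theta$. The excess risk of $\theta$ is $\mathcal L_r(\theta)-\mathcal L_r(\theta^*_r)$.

### 3.2 Local Algorithms

A *local algorithm* $\mathcal U$ receives $\theta^*$ and the entire function $\mathcal L_f$. It adaptively queries points of $\mathbb R^d$ and then outputs a point of $\Theta$. A query at $x$ returns the germ of $\mathcal L_r$ at $x$, that is, $\mathcal L_r$ up to equality on some neighborhood of $x$. The germ determines the value and all derivatives. Randomness, memory and computation are unrestricted. Update rules are measurable and defined on all sequences of answers.

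In our hard instances, all retained samples can carry the same loss, and so can all forgotten samples. A local algorithm then simulates any method that accesses the data through values and derivatives of sample losses. The lower bounds therefore need no richness of the data distribution, and they hold for finite datasets of any size.

### 3.3 Unlearning Guarantees

Throughout, $0\le\delta\le\epsilon\le1$ and $\delta\le1/20$.

**Definition 1** (Van Waerebeke et al., 2025). An algorithm $\mathcal U$ satisfies *$(\epsilon,\delta)$-unlearning* if, for all $\mathcal L_r,\mathcal L_f,\mathcal L_f'\in\mathcal F_{sc}$ and all measurable $S$,
$$\mathbb P[\mathcal U(\mathcal L_r,\mathcal L_f)\in S]\le \mathrm e^{\epsilon}\,\mathbb P[\mathcal U(\mathcal L_r,\mathcal L'_f)\in S]+\delta .$$
Unlearning is *exact* if $\epsilon=\delta=0$.

Our lower bounds only need this inequality with some law depending on $\mathcal L_r$ alone on the right. They thus also apply when the comparison is with a retraining algorithm.

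For $\alpha>0$ with $\alpha\ge\delta$, set
$$\Lambda(\alpha)=\min\{d,\ 1+\ln(\alpha/\delta)\},\qquad \kappa(\alpha)=\sqrt{\Lambda(\alpha)}\,/\,\alpha ,$$
with $\Lambda=d$ if $\delta=0$. When $\mathrm e^{-d}\le\delta\le\epsilon^2$, the quantity $\kappa(\epsilon)$ has the order of the usual Gaussian factor $\sqrt{2\ln(1.25/\delta)}/\epsilon$.

### 3.4 Minimax Risks and Computation Times

Let $\mathcal E(T)$ be the infimum of the worst-case expected excess risk over $(\epsilon,\delta)$-unlearning local algorithms that make at most $T$ queries. Define $\bar{\mathcal E}(T)$ likewise for algorithms that make at most $T$ queries in expectation on every instance.

Let $T_e^U$ and $\bar T^U_e$ be the least integers $T$ with $\mathcal E(T)\le e$ and $\bar{\mathcal E}(T)\le e$, respectively. Let $T^S_e$ be the analogue of $T_e^U$ for algorithms that ignore $\theta^*$ and $\mathcal L_f$. Our rates are expressed through
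$$H(T,\alpha)=e_0\min\Big\{\frac1T,\ \rho\,\kappa(\alpha)\sqrt{\frac dT}\Big\}.$$

## 4 Regimes of Unlearning Complexity

The proofs are in the appendices.

### 4.1 Unlearning with a Fixed Budget

**Theorem 1** (Fixed budget). *There is $c>0$ such that, for all integers $1\le T\le cd$ and all $\epsilon\ge \mathrm e^{-cd}$,*
$$\mathcal E(T)\asymp H(T,\epsilon).$$
*The upper bound uses only $\theta^*$ and unbiased stochastic gradients of $\mathcal L_r$ of norm at most $L$. The lower bound holds with $\mathcal L_r$ infinitely differentiable and $\mathcal L_f$ quadratic.*

The lower bound has three steps.

1. We build one convex function that is consistent with exponentially many trained models, one for each possible forget loss. Unlearning must conceal which one was used.
2. We take a maximum with randomly oriented convex *walls*. Near $\theta^*$ the algorithm sees only what it could deduce from its inputs. At every other point it can find, it sees only the walls.
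3. Unable to see what the trained models have in common, the algorithm must move a distance of order $\min\{\rho\kappa\sqrt d,\ 1/\sqrt T\}$ to conceal its own. The walls charge about $1/\sqrt T$ per unit of distance.

### 4.2 Trivial, Efficient and Inefficient Regimes

**Corollary 1** (Phase diagram). *There are $c,C>0$ such that the following holds. Let $u=e/e_0\in[C/d,\,c]$, $\epsilon\ge \mathrm e^{-cd}$ and $\kappa=\kappa(\epsilon)$. Then $T^S_e\asymp1/u$. If $u\ge C\rho\kappa\sqrt d$, then $T^U_e=0$. If $u\le c\rho\kappa\sqrt d$, then*
$$\frac{T^U_e}{T^S_e}\asymp\min\Big\{1,\ \frac{d\rho^2\kappa^2}{u}\Big\}.$$

In this range, the factor $d$ that separated the earlier bounds therefore belongs in the lower bound.

### 4.3 Unlearning with an Expected Budget

An exact algorithm satisfies $(\mathrm e^{-cd},0)$-unlearning. By Theorem 1, with a fixed budget $T\le cd$ it gains at most a constant over retraining, unless $\rho$ is exponentially small in $d$. An expected budget changes this. The algorithm can add too little noise most of the time, and occasionally retrain in order to repair its output law.

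**Algorithm 1** (Noise, repair and fine-tune). *Input:* a budget $T$, a probability $\eta$ and a noise density $h$.

1. With probability $1-\eta$, draw $\theta_0$ from $h(\cdot-\theta^*)$.
2. Otherwise, retrain deterministically to a point $\tilde\theta$ within $\rho L/\mu$ of $\theta_r^*$. Draw $\theta_0$ from the density proportional to $\big(h(\cdot-\tilde\theta)-(1-\eta)h(\cdot-\theta^*)\big)_+$.
3. Project $\theta_0$ onto $\Theta$, take $\lfloor T/2\rfloor$ projected gradient steps on $\mathcal L_r$, and return the average iterate.

**Theorem 2** (Expected budget). *There is $c>0$ such that, for all integers $1\le T\le cd$ and with $\alpha_T=\max\{\epsilon,T/d\}$,*
$$H(T,\alpha_T)\ \lesssim\ \bar{\mathcal E}(T)\ \lesssim\ e_0\min\Big\{\frac1T,\ \ln(2/\rho)\,\rho\,\kappa(\alpha_T)\sqrt{\frac dT}\Big\}.$$

The lower bound must handle runs of very different lengths, so it uses two layers of walls. The outer layer charges typical runs for moving. The inner layer hides the function from all runs with fewer than about $d$ queries.

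**Corollary 2** (Exact unlearning). *There are $c,C>0$ such that, if $\epsilon=\delta=0$ and $C/d\le u\le c\min\{1,\rho d^2\}$, then*
$$\min\Big\{\frac1u,\Big(\frac{\rho d^2}{u}\Big)^{2/3}\Big\}\ \lesssim\ \bar T_e^U\ \lesssim\ \min\Big\{\frac1u,\Big(\frac{\rho d^2\ln(2/\rho)}{u}\Big)^{2/3}\Big\}.$$

For example, take $u=C/d$ and $\rho=d^{-2}$. Exact unlearning then needs $\Theta(d)$ queries under a fixed budget, as retraining does. In expectation it needs only $\tilde\Theta(d^{2/3})$.

### 4.4 Discussion

Some restriction like $T\le cd$ is necessary. With an exact oracle, the center-of-gravity method retrains to excess risk $O(e_0\mathrm e^{-cT/d})$, so no polynomial lower bound can persist far beyond $T=d$. In the stochastic model, the lower bound of Van Waerebeke et al. (2025) also covers $T\gg d$, and ours does not replace it there.

Our hard losses have very large second derivatives, as $\mathcal F_{sc}$ permits. The results therefore do not conflict with the faster rates known under a bounded condition number. As in the original model, nothing is kept from training except $\theta^*$, and only oracle calls are counted.

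## 5 Conclusion

For Lipschitz, strongly convex losses in high dimension, the better of retraining and "noise and fine-tune" is minimax optimal under a fixed budget. This remains true against algorithms with full batches, derivatives of all orders and the forget set. Allowing rare long runs does help, by an amount we determined up to one logarithm. Removing that logarithm, and treating budgets beyond $d$ or side information stored during training, remain open.

## Appendix A. Upper Bounds

Let $D_0=\rho L/\mu$, and let $h_\alpha$ be the noise density of Lemma C.2. The standard facts (F1)–(F5) are stated in Appendix C.

**Proof of the upper bound in Theorem 1.** Retraining is exact and has risk $O(e_0/T)$ by (F1).

For the other term, draw $\theta_0$ from $h_\epsilon(\cdot-\theta^*)$, project it onto $\Theta$, and fine-tune for $T$ steps. By Lemma C.1, two forget losses give trained models at distance at most $2D_0$. So $\theta_0$ satisfies Definition 1 by Lemma C.2, and the remaining steps depend only on $\theta_0$ and $\mathcal L_r$.

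Since $\kappa(\epsilon)\ge1$, we have $\mathbb E\|\theta_0-\theta_r^*\|^2\lesssim d\kappa(\epsilon)^2D_0^2$. By (F1), the risk is
$$O\Big(e_0\,\rho\,\kappa(\epsilon)\sqrt{d/(T+1)}\Big)\qquad\text{for every }T\ge0. \tag{1}$$
Using the better of the two algorithms gives the claim. ∎

**Proof of the upper bound in Theorem 2.** Let $M=\lceil5d\ln(2/\rho)\rceil$. By (F2) and strong convexity, $M$ queries produce a point $\tilde\theta$ that depends only on $\mathcal L_r$ and satisfies $\|\tilde\theta-\theta_r^*\|\le D_0$.

Set $\eta=T/2M$ and $\alpha=\max\{\epsilon,\eta\}$. Then $\alpha\le\alpha_T\lesssim\alpha\ln(2/\rho)$. Since $\Lambda$ is nondecreasing, $\kappa(\alpha)\lesssim\ln(2/\rho)\,\kappa(\alpha_T)$. It suffices to achieve risk $O(e_0\rho\kappa(\alpha)\sqrt{d/T})$. If $\eta\le\epsilon$, this is (1).

Otherwise run Algorithm 1 with $h=h_\eta$. Its expected cost is at most $\eta M+T/2=T$. Write $h^*=h(\cdot-\theta^*)$ and $\tilde h=h(\cdot-\tilde\theta)$. The function $(\tilde h-(1-\eta)h^*)_+$ has integral at least $\eta$. The density $\pi$ of $\theta_0$ therefore satisfies
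$$\pi\le(1-\eta)h^*+\big(\tilde h-(1-\eta)h^*\big)_+=\max\{(1-\eta)h^*,\ \tilde h\}.$$
Consequently,
$$\int(\pi-\tilde h)_+\le\int(h^*-\mathrm e^{\eta}\tilde h)_+\le\delta/2 .$$
As $\tilde h$ does not depend on $\mathcal L_f$, the algorithm satisfies Definition 1, even with $\epsilon$ replaced by $0$. Finally, $\pi\le h^*+\tilde h$ gives $\mathbb E\|\theta_0-\theta_r^*\|^2\lesssim d\kappa(\eta)^2D_0^2$, and (F1) concludes. ∎

## Appendix B. Lower Bounds

Both lower bounds follow from one statement.

**Proposition B.1.** *Let $d$ exceed a universal constant, let $1\le T\le d/10^4$ be an integer, and let $\max\{\epsilon,\mathrm e^{-d/2000}\}\le\alpha\le1$. Suppose that an $(\epsilon,\delta)$-unlearning local algorithm, on every instance,*

- *makes more than $T$ queries with probability at most $1/10$, and*
- *makes more than $d/10^4$ queries with probability at most $\alpha$.*

*Then its worst-case expected excess risk is $\gtrsim H(T,\alpha)$.*

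By rescaling we take $\mu=1$ and $L=2$. Then $\Theta$ is the unit ball and $e_0=1/2$. The function $\frac12\|\cdot\|^2+\Phi$ lies in $\mathcal F_{sc}$ whenever $\Phi$ is differentiable, convex and $1$-Lipschitz. We write $\operatorname{smax}_\omega$ for the smooth maximum of Lemma C.3.

### B.1 Hiding a function behind walls

A convex $C^\infty$ function $\varphi$ on a Euclidean space $E$ is *marked* by pairs $(y_i,g_i)_{i\le N}$, with radius $s>0$, if

- $\varphi(x)=\langle g_i,x-y_i\rangle$ whenever $\|x-y_i\|<s$, and
- the Gram matrix of $(y_i,g_i)$ does not depend on $i$.

Let $V$ be a Euclidean space of dimension $D\ge\dim E$. Fix an integer $1\le K\le D/1000$ and a number $\lambda>0$, and put
$$\sigma=\frac{\lambda}{40\sqrt K},\qquad\tau=\frac{\sigma s}{8}.$$
Assume that $\varphi$ is $(\sigma/4)$-Lipschitz.

Split $V$ into $2K$ orthogonal blocks, each of dimension at least $\lfloor D/2K\rfloor$, with projections $P_j$. For a set $J$ of indices, $V_J$ is the sum of the corresponding blocks. Choose $p,q\in V$ such that, for each $j$, the Gram matrix of $(P_jp,P_jq)$ is $1/2K$ times that of $(y_i,g_i)$. In $V\oplus E$, set
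$$Y_i=(p,y_i),\qquad G_i=(q,g_i).$$
The Gram matrix of $(Y_i,G_i)$ is twice that of $(y_i,g_i)$.

Draw independent *offsets* $\beta_1,\dots,\beta_{2K}$ uniformly from $[\tau,2\tau]$. Fix $\omega\in(0,\tau/8]$ so small that $(2K)^{K+2}\omega/\tau\le \mathrm e^{-D/160}$. The walls are
$$w_j(v)=\sqrt{\lambda^2\|P_j(v-p)\|^2+\omega^2}-\beta_j ,\qquad v\in V,$$
and we also regard them as functions on $V\oplus E$. For any function $\psi$ on $E$, define
$$\mathsf M\psi(v,x)=\operatorname{smax}_\omega\big(\psi(x)+\langle q,v-p\rangle,\ w_1(v),\dots,w_{2K}(v)\big).$$
We call the first argument the *floor*. Set
$$\Phi=\mathsf M\varphi,\qquad\Phi_i=\mathsf M\langle g_i,\cdot-y_i\rangle .$$

**Lemma B.2** (Masking).

(a) *The function $\Phi$ is $\lambda$-Lipschitz and is marked by $(Y_i,G_i)_{i\le N}$, with radius $\tau/4\lambda\le s$.*

(b) *Fix $i$, and let $U$ be a Haar orthogonal map of $V\oplus E$, independent of the offsets. Suppose an algorithm receives $UY_i$ and $UG_i$, and queries the germs of $\Phi_i\circ U^{-1}$ at points $Ux_1,\dots,Ux_K$. With probability at least $1-\mathrm e^{-D/200}$, every $x_t$ satisfies:*

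- *$\Phi=\Phi_i$ in a neighborhood of $x_t$;*
- *if $\|x_t-Y_i\|\ge s$, then $\Phi(x_t)\ge\frac34\sigma\|x_t-Y_i\|$.*

**Proof.** (a) Since $\|q\|=\|g_i\|\le\sigma/4$, the floors of $\Phi$ and $\Phi_i$ are $(\sigma/2)$-Lipschitz. Both vanish at $Y_i$. The walls are convex and $\lambda$-Lipschitz. By Lemma C.3, $\Phi$ is convex, $C^\infty$ and $\lambda$-Lipschitz.

Within distance $\tau/4\lambda$ of $Y_i$, the floor equals $\langle G_i,\cdot-Y_i\rangle$ and is at least $-\tau/4$. Each wall there is at most $\tau/4+\omega-\tau\le-5\tau/8$. So the walls can be deleted from the smooth maximum.

(b) We drop the index $i$ from $Y_i$ and $G_i$.

*Step 1: one wall per query.* Consider a modified oracle, starting with $J_0=\emptyset$. At step $t$, it picks $j_t\notin J_{t-1}$ maximizing $w_j(x_t)$ and sets $J_t=J_{t-1}\cup\{j_t\}$. It then answers as if only the floor and the walls in $J_t$ were present. This answer is correct unless some $j\notin J_t$ has $|w_j(x_t)-w_{j_t}(x_t)|\le\omega$.

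Fix $U$, the algorithm's seed, and a sequence of distinct indices $j_1,\dots,j_t,j$. The point $x_t$ obtained by answering according to this sequence depends on the offsets only through $\beta_{j_1},\dots,\beta_{j_{t-1}}$. The near-tie therefore has probability at most $2\omega/\tau$. There are at most $K(2K)^{K+1}$ such sequences. Hence the modified and true runs coincide except with probability $\mathrm e^{-D/160}$. From now on we study the modified run.

*Step 2: the queries lie in a Gaussian span.* Fix the offsets and the seed. Let
$$S_t=\operatorname{span}(Y,G,x_1,\dots,x_t)+V_{J_t}.$$
The first $t$ answers, and hence the next query $Ux_{t+1}$, are determined by the indices $j_1,\dots,j_t$ and the restriction of $U$ to $S_t$.

We sample $U$ lazily, maintaining that, given the history, $U$ is uniform among the orthogonal maps with this restriction. The component of $Ux_{t+1}$ orthogonal to $US_t$, if nonzero, then has a preimage whose direction is uniform in $S_t^\perp$. Generate this direction by projecting a fresh standard Gaussian vector $\zeta_{t+1}$ onto $S_t^\perp$. Now $x_{t+1}$ is known, and so is $j_{t+1}$. Revealing $U$ on that block preserves the uniformity on the remaining orthogonal complement.

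By induction, every $x_t$ lies in
$$\operatorname{span}(Y,G,\zeta_1,\dots,\zeta_K)+V_{J_K},$$
where the matrix $\Gamma=(\zeta_1,\dots,\zeta_K)$ has independent standard Gaussian entries.

*Step 3: the walls are steep on this span.* For $|J|=K$, let $\Pi_J$ project onto $V_{J^c}\cap\{Y,G\}^\perp$. This space has dimension at least $D/2-K-2\ge D/4$. Apply (F3) with deviation $\sqrt D/8$. Except with probability $(4^K+1)\mathrm e^{-D/128}\le2\mathrm e^{-D/160}$, all $J$ and all $\xi\in\mathbb R^K$ satisfy
$$\|\Gamma\xi\|\le2\sqrt D\,\|\xi\|,\qquad\|\Pi_J\Gamma\xi\|\ge\tfrac14\sqrt D\,\|\xi\|.$$

Take $J=J_K$ and write $x_t-Y=z+\Gamma\xi+v$, with $z\in\operatorname{span}(Y,G)$ and $v\in V_J$. Let $P$ project onto $V_{J^c}$, and put $\ell=\|P(x_t-Y)\|$. Since $\Pi_J(x_t-Y)=\Pi_J\Gamma\xi$, we get $\|\Gamma\xi\|\le8\ell$. By the choice of $p$ and $q$,
$$\|z\|=2\|Pz\|\le2(\ell+8\ell)=18\ell.$$
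The $E$-component of $x_t-Y$ thus has norm at most $26\ell$, while its $V$-component has norm at least $\ell$. It follows that $\|x_t-Y\|\le27\sqrt{2K}\max_j\|P_j(x_t-Y)\|$, and therefore
$$\max_jw_j(x_t)\ge\sigma\|x_t-Y\|-2\tau. \tag{2}$$

*Step 4: conclusion.* If $\|x_t-Y\|<s$, the two floors agree near $x_t$, and so do $\Phi$ and $\Phi_i$.

Otherwise, by (2), some wall is at least $\frac34\sigma\|x_t-Y\|$, while both floors are at most $\frac12\sigma\|x_t-Y\|$. The gap is at least $2\tau>\omega$, so both floors can be deleted near $x_t$. This gives both properties.

The total failure probability is at most $3\mathrm e^{-D/160}\le \mathrm e^{-D/200}$, because $D\ge1000$. ∎

### B.2 A test that tolerates missing mass

With $\Lambda=\Lambda(\alpha)$, set
$$n=\Big\lfloor\frac{d-2}4\Big\rfloor,\qquad \chi=\mathrm e^{-n/200},\qquad t=\max\Big\{1,\frac{\sqrt\Lambda}{100}\Big\},\qquad\gamma=\min\Big\{\frac12,\frac{1440\,\alpha}{t}\Big\}.$$
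Then $n\ge d/5$, $\chi\le\alpha\, \mathrm e^{-d/2000}$ and $1/\gamma\gtrsim\kappa(\alpha)$. Put $k=n-3$ and $\bar\gamma=\sqrt{1-\gamma^2}$.

Let $W=\mathbb R^n$ and fix a unit vector $o\in W$. A *frame* is an orthonormal pair $(a,b)$ in $o^\perp$. It determines the orthonormal vectors
$$m=\bar\gamma o+\gamma b,\qquad m'=-\gamma o+\bar\gamma b.$$
For $x\in W$, let $x'$ and $x''$ be its projections onto $a^\perp$ and $\{a,b,o\}^\perp$. Define
$$A=\frac{\sqrt k\langle x,m\rangle}{\|x'\|},\quad A^\circ=\frac{\sqrt k\langle x,o\rangle}{\|x'\|},\quad B=\frac{\sqrt k\langle x,m'\rangle}{\|x''\|},\quad B^\circ=\frac{\sqrt k\langle x,b\rangle}{\|x''\|}.$$
From $o=\bar\gamma m-\gamma m'$, $\bar\gamma b=m'+\gamma o$ and $\|x''\|\le\|x'\|$, we obtain
$$|A^\circ-\bar\gamma A|\le\gamma|B|,\qquad\qquad \bar\gamma B^\circ\ge B+\gamma A^\circ\ \text{ whenever }A^\circ\ge0. \tag{3}$$
A subscript $i$ will refer to the frame $(a_i,b_i)$.

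**Lemma B.3** (Test). *There are frames $(a_i,b_i)_{i\le N}$ with the following properties.*

(a) *For $i\ne j$, $\langle2a_i-b_i,\ 2a_j+b_j\rangle\le2$.*

(b) *Let $Q$ be a probability measure on $W$, and let $\nu_1,\dots,\nu_N$ be measures with mass in $[1-2\alpha,1]$, all absolutely continuous. Suppose that each $\nu_i$ is invariant under the orthogonal maps fixing $m_i$ and $a_i$, and that*
$$\nu_i(S)\le \mathrm e^\epsilon Q(S)+\delta+\chi\qquad\text{for all measurable }S.$$
*Then $\nu_i(A_i\ge3240)\le1/10$ for some $i$.*

**Proof.** Draw $N=\lceil \mathrm e^{n/50}\rceil$ independent uniform frames. The two vectors in (a) are independent and uniform on the sphere of radius $\sqrt5$ in $o^\perp$. By (F5), property (a) fails with probability at most $N^2\mathrm e^{-2(n-1)/25}$, which tends to $0$.

For $x\in W$ and $v,v'\ge0$, consider the sets of frames $\{A^\circ>v\}$, $\{B^\circ>v'\}$ and their intersection. After clearing denominators and squaring, each is defined by at most three inequalities of degree at most two in $(a,b)$. By (F4), with probability tending to $1$, all these sets have empirical frequency within $\chi/2$ of their probability. Fix frames with this property and with (a).

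We use two independence facts, both consequences of rotation invariance in a space of dimension $n-2$.

- For a fixed $x\notin\mathbb Ro$ and a uniform frame, $B^\circ$ has Student's law with $k$ degrees of freedom. It is independent of $a$, and hence of $A^\circ$.
- Under $\nu_i$, normalized if it is nonzero, $B_i$ has the same law and is independent of $A_i$.

Let $\delta_1=\delta+4\chi$. Suppose that tests $\Psi_i:W\to[0,1]$ satisfy $\frac1N\sum_i\Psi_i(x)\le p_0+\chi$ for almost every $x$. The hypothesis then gives
$$\frac1N\sum_i\int\Psi_i\,d\nu_i\le \mathrm e^\epsilon p_0+\delta_1. \tag{4}$$
Let $\bar\nu=\frac1N\sum_i\nu_i(A_i\ge3240)$. We show that $\bar\nu\le1/10$.

*Case 1: $\gamma=1/2$.* Take $\Psi=\mathbf 1\{B^\circ>20\}$. Student's law has variance at most $3$, so (4) holds with $p_0=3/800$. By (3), the conditions $A\ge3240$ and $|B|\le20$ imply $B^\circ>20$. Hence $0.99\,\bar\nu\le3\mathrm e/800+1/20+4\chi$, which gives $\bar\nu\le1/10$.

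*Case 2: $\gamma t=1440\alpha$.* Let $f$ and $p_0$ be the density and the upper tail of Student's law at $t$. Put $\psi(v)=\min\{1,v_+/180\}$ and
$$\Psi=p_0+\psi(A^\circ)\big(\mathbf 1\{B^\circ>t\}-p_0\big)\in[0,1].$$
For fixed $x\notin\mathbb Ro$, its mean over a uniform frame is $p_0$. Since $\psi(A^\circ)=\int_0^1\mathbf 1\{A^\circ>180v\}\,dv$, its empirical mean is at most $p_0+\chi$. So (4) applies.

We claim the pointwise inequality
$$\psi(A^\circ)\mathbf 1\{B^\circ>t\}\ \ge\ \psi(A^\circ)\mathbf 1\{B>t\}+\mathbf 1\{A\ge3240,\ t-\gamma<B\le t\}. \tag{5}$$
If $B>t$ and $\psi(A^\circ)>0$, then (3) gives $B^\circ>t$. On the last event of (5), we have $A^\circ\ge A/2-\gamma t\ge180$. There $\psi(A^\circ)=1$, and (3) again gives $B^\circ>t$. This proves (5).

By independence, $\psi(\bar\gamma A)(\mathbf 1\{B>t\}-p_0)$ has integral zero under $\nu_i$. Replacing $\bar\gamma A$ by $A^\circ$ changes this integral by at most
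$$\frac\gamma{180}\,\mathbb E\big[|B|(\mathbf 1\{B>t\}+p_0)\big]\le\frac{\gamma(3f+2p_0)}{180}\le\frac{\gamma f}{20},$$
by (3) and Lemma C.4. Also, $\mathbb P(t-\gamma<B\le t)\ge\gamma f$, since the density decreases on $[0,\infty)$. With (5), this yields
$$\frac1N\sum_i\int\Psi_i\,d\nu_i\ge(1-2\alpha)p_0+\gamma f\,\big(\bar\nu-\tfrac1{20}\big).$$
Compare with (4), using $\mathrm e^\epsilon-1\le2\alpha$, $p_0\le3f/t$ and $f\ge \mathrm e^{-t^2}/3$:
$$\bar\nu\le\frac1{20}+\frac{4\alpha p_0+\delta_1}{\gamma f}\le\frac1{20}+\frac{12+3t\,\mathrm e^{t^2}\delta_1/\alpha}{1440}.$$
Finally, $\delta\le\alpha\, \mathrm e^{1-\Lambda}$ and $\chi\le\alpha\, \mathrm e^{-\Lambda/2000}$ give $\delta_1/\alpha\le7\mathrm e^{-\Lambda/2000}$. Since $t\,\mathrm e^{t^2}\le\max\{\mathrm e,\ \mathrm e^{\Lambda/5000}\}$, we get $t\,\mathrm e^{t^2}\delta_1/\alpha\le20$. Therefore $\bar\nu\le1/10$. ∎

### B.3 The hard instances

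Let $K_{\rm out}=T+1$ and $K_{\rm in}=\lfloor n/1000\rfloor$. For large $d$, we have $K_{\rm in}\ge d/10^4+1\ge K_{\rm out}$. Set
$$r=\min\Big\{\frac{\rho}{16\gamma},\ \frac1{1440\sqrt{nK_{\rm out}}}\Big\}.$$

*Core.* With the frames of Lemma B.3, let
$$y_i=r(m_i+2\gamma a_i),\qquad g_i=r(-m_i+2\gamma a_i).$$
For $j\neq i$,
$$\langle g_i,y_j-y_i\rangle=r^2\gamma^2\big(\langle2a_i-b_i,2a_j+b_j\rangle-3\big)\le-r^2\gamma^2 .$$
So the function $\varphi=\operatorname{smax}_{r^2\gamma^2/2}\big((\langle g_i,\cdot-y_i\rangle)_{i\le N}\big)$ on $W$ is marked by $(y_i,g_i)$, with a radius that we take to be at most $r$. It is $\sqrt2\,r$-Lipschitz.

*Inner walls.* Apply Section B.1 to $\varphi$, with $\dim V_{\rm in}=n$, $K=K_{\rm in}$ and $\lambda=8\sqrt n\,r$. The Lipschitz condition holds because $\lambda/(160\sqrt{K_{\rm in}})\ge\sqrt2\,r$. Call the resulting functions $\Phi^{\rm in}$ and $\Phi_i^{\rm in}$, and their marks $(Y_i^{\rm in},G_i^{\rm in})$.

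*Tilt.* On $E=\mathbb R\oplus V_{\rm in}\oplus W$, define
$$\hat\varphi(x_0,x)=\Phi^{\rm in}(x)-\sqrt n\,r\,(x_0-\sqrt n\,r).$$
This function is $9\sqrt n\,r$-Lipschitz. It is marked by $\hat y_i=(\sqrt n\,r,\ Y_i^{\rm in})$ and $\hat g_i=(-\sqrt n\,r,\ G_i^{\rm in})$.

*Outer walls.* Apply Section B.1 to $\hat\varphi$, with $\dim V_{\rm out}=d-2n-1\ge\dim E$, $K=K_{\rm out}$, $\lambda=1$ and fresh offsets. From now on, $\sigma=1/(40\sqrt{K_{\rm out}})$. The condition $9\sqrt n\,r\le\sigma/4$ holds by the choice of $r$. We obtain functions $\Phi^{\rm out}$ and $\Phi_i^{\rm out}$ on $V_{\rm out}\oplus E=\mathbb R^d$, with marks $(Y_i,G_i)$.

All marks and radii are deterministic, and all radii are at most $r$. Each layer of walls doubles the Gram matrix. The tilt preserves both the equality of the two norms and the norm of the sum. Hence
$$\|Y_i\|=\|G_i\|\le\sigma/2,\qquad\|Y_i+G_i\|=2\|y_i+g_i\|=8\gamma r\le\rho/2. \tag{6}$$

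Let $F=\frac12\|\cdot\|^2+\Phi^{\rm out}$, and let $U$ be an independent Haar orthogonal map of $\mathbb R^d$. *Instance $i$* is
$$\mathcal L_r=F\circ U^{-1},\qquad\mathcal L_f(\theta)=\tfrac12\|\theta\|^2-\Big\langle U\Big(Y_i+\frac{Y_i+G_i}\rho\Big),\ \theta\Big\rangle .$$
Both losses lie in $\mathcal F_{sc}$, by (6). At $UY_i$ their gradients are $U(Y_i+G_i)$ and $-U(Y_i+G_i)/\rho$, so $\theta^*=UY_i$. The retain loss does not depend on $i$, and the algorithm's inputs are functions of $(UY_i,UG_i)$.

### B.4 Proof of Proposition B.1

Let $\hat\theta$ be the output. Let $X$ be the $W$-component of $U^{-1}\hat\theta$, plus an independent vector uniform in the ball of radius $r/10$ in $W$. This last term only serves to make the law absolutely continuous.

Let $\mathbb P_i$ denote probability on instance $i$, including the randomness of $U$ and of the offsets. Apply the unlearning guarantee for each value of $U$ and of the offsets, and then average. This gives an absolutely continuous law $Q$, independent of $i$, such that
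$$\mathbb P_i(X\in S)\le \mathrm e^\epsilon Q(S)+\delta. \tag{7}$$

*Step 1: the output is poorly aligned with $m_i$.* Consider the run on instance $i$ in which $\Phi^{\rm in}$ is replaced by $\Phi^{\rm in}_i$ in the definition of $F$. Let $\nu_i(S)$ be the probability that this run stops within $K_{\rm in}$ queries and has $X\in S$.

An orthogonal map $O$ of $W$ that fixes $m_i$ and $a_i$, extended by the identity, preserves $Y_i$, $G_i$ and the modified function. Replacing $U$ by $UO$ therefore leaves this run unchanged, and turns $U^{-1}\hat\theta$ into $O^{-1}U^{-1}\hat\theta$. Since $UO$ has the law of $U$, the measure $\nu_i$ is invariant under $O$.

Write $U=U_0U_1$ with independent factors, where $U_0$ is Haar on $\mathbb R^d$ and $U_1$ is Haar on $V_{\rm in}\oplus W$. Given $U_0$ and the outer offsets, the inputs are functions of $(U_1Y_i^{\rm in},U_1G_i^{\rm in})$. Each query can be answered from one germ of $\Phi_i^{\rm in}\circ U_1^{-1}$. By Lemma B.2(b), the modified and true runs agree through $K_{\rm in}$ queries, except with probability $\chi$.

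Thus $\nu_i$ has mass at least $1-\alpha-\chi\ge1-2\alpha$, and $\nu_i(S)\le\mathbb P_i(X\in S)+\chi$. By (7) and Lemma B.3, some $i$ has $\nu_i(A_i\ge3240)\le1/10$. Fix this $i$. The same coupling gives
$$\mathbb P_i\big(\text{at most }T\text{ queries, and }A_i(X)\ge3240\big)\le\tfrac1{10}+\chi. \tag{8}$$

*Step 2: a short run cannot aim along $m_i$.* Let $\Delta=U^{-1}\hat\theta-Y_i$. Now consider the run in which $\Phi^{\rm out}$ is replaced by $\Phi_i^{\rm out}$. Truncate it after $T$ queries, and count its output, if any, as one more query. Apply Lemma B.2(b) conditionally on the inner offsets.

Except with probability $\chi$, this run agrees with the true run through $T$ queries, and its output satisfies the conclusions of that lemma. In that case, if $\|\Delta\|\ge r$, then (6) gives
$$\mathcal L_r(\hat\theta)-\mathcal L_r(\theta_r^*)\ \ge\ F(Y_i+\Delta)-F(Y_i)\ \ge\ \tfrac34\sigma\|\Delta\|+\langle Y_i,\Delta\rangle\ \ge\ \tfrac14\sigma\|\Delta\|. \tag{9}$$

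Decompose $m_i=m_\parallel+m_\perp$ along $\operatorname{span}(\hat y_i,\hat g_i)$ and its orthogonal complement in $E$. The vectors $(\hat y_i+\hat g_i)/2$ and $(\hat y_i-\hat g_i)/2$ are orthogonal. Their inner products with $m_i$ are $0$ and $r$, and the second has norm at least $\sqrt n\,r$. So $\|m_\parallel\|\le1/\sqrt n$.

The function $\Phi_i^{\rm out}$ is invariant under the orthogonal maps of that complement, which has dimension $2n-1\ge n$. As in Step 1, so is the law of $\Delta$ on the event that the modified run stops within $T$ queries. By Chebyshev's inequality, the probability that it stops and has $|\langle\Delta,m_\perp\rangle|>3\|\Delta\|/\sqrt n$ is at most $1/9$.

*Step 3: the output is far from the trained model.* We combine these bounds with (8). With probability at least $1-\frac1{10}-\frac1{10}-\frac19-2\chi\ge\frac12$, the true run stops within $T$ queries, satisfies (9) whenever $\|\Delta\|\ge r$, and has
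$$A_i(X)<3240,\qquad|\langle\Delta,m_i\rangle|\le4\|\Delta\|/\sqrt n .$$

Suppose that $\|\Delta\|\le10^{-4}\sqrt n\,r$ on this event. The $W$-component of $Y_i$ is $r(m_i+2\gamma a_i)$. So, for large $n$,
$$\langle X,m_i\rangle\ge r-4\cdot10^{-4}r-0.1\,r\ge0.89\,r,\qquad\|X'\|\le1.1\,r+\|\Delta\|\le2\cdot10^{-4}\sqrt n\,r .$$
Then $A_i(X)\ge4450\sqrt{k/n}>3240$, a contradiction.

Hence $\|\Delta\|>10^{-4}\sqrt n\,r\ge r$ with probability at least $1/2$. By (9), the expected excess risk is at least
$$\frac{\sigma}{8}\cdot10^{-4}\sqrt n\,r\ \gtrsim\ \min\Big\{\frac\rho\gamma\sqrt{\frac dT},\ \frac1T\Big\}\ \gtrsim\ H(T,\alpha).$$
This is an average over $U$ and the offsets, so some fixed instance has at least this risk. ∎

### B.5 Proofs of the main statements

Taking $c$ small ensures that $1\le T\le cd$ forces $d$ to be large.

**Lower bound in Theorem 1.** Apply Proposition B.1 with $\alpha=\epsilon$. ∎

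**Lower bound in Theorem 2.** By Markov's inequality, Proposition B.1 applies with $10T$ in place of $T$ and $\alpha=\max\{\epsilon,10^4T/d\}\le1$. Since $\alpha_T\le\alpha\le10^4\alpha_T$ and $\Lambda$ is nondecreasing, $\kappa(\alpha)\ge10^{-4}\kappa(\alpha_T)$. ∎

**Proof of Corollaries 1 and 2.** A retraining algorithm satisfies Definition 1 for all parameters. Theorem 1 with $\rho=\epsilon=1$ and $\delta=0$, together with (F1), shows that its minimax risk is $\asymp e_0/T$ for $1\le T\le cd$. Thus $T_e^S\asymp1/u$. The trivial regime is (1) with $T=0$.

Otherwise let $T_0=\min\{1/u,\ d\rho^2\kappa^2/u^2\}$. The hypotheses make $T_0$ larger than a large constant and smaller than a small multiple of $d$. The function $H(\cdot,\epsilon)$ equals $e$ at $T_0$, and $\sqrt T\,H(T,\epsilon)$ is nonincreasing. So Theorem 1 gives $T_e^U\asymp T_0$.

For $\epsilon=\delta=0$ we have $\kappa(\alpha_T)=d^{3/2}/T$, and hence
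$$H(T,\alpha_T)=e_0\min\{1/T,\ \rho d^2/T^{3/2}\}.$$
Inverting the two bounds of Theorem 2 in the same way gives Corollary 2. ∎

## Appendix C. Useful Lemmas

We use the following published results.

- **(F1)** (Bubeck, 2015, Section 6.1.) With unbiased gradients of norm at most $L$, averaged projected SGD on $\mathcal F_{sc}$ has risk $O(L^2/\mu T)$ after $T\ge1$ steps. If $\mathbb E\|\theta_0-\theta_r^*\|^2\le D^2$ and the step size is $D/(L\sqrt{T+1})$, the average of $\theta_0,\dots,\theta_T$ has risk at most $LD/\sqrt{T+1}$.
- **(F2)** (Bubeck, 2015, Theorem 2.1.) After $M$ value and gradient queries, the deterministic center-of-gravity method on $\Theta$ has excess risk at most $(L^2/\mu)(1-1/\mathrm e)^{M/d}$.
- **(F3)** (Davidson and Szarek, 2001, Theorem II.13.) For an $m\times K$ standard Gaussian matrix with $m\ge K$, each of the events $s_{\max}>\sqrt m+\sqrt K+v$ and $s_{\min}<\sqrt m-\sqrt K-v$ has probability at most $\mathrm e^{-v^2/2}$.
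- **(F4)** (Vapnik and Chervonenkis, 1971; Blumer et al., 1989.) Intersections of at most three halfspaces in $\mathbb R^m$ have VC dimension $O(m)$. By linearization, sets defined by three quadratic inequalities in $2n$ variables have VC dimension $O(n^2)$. For $N$ independent samples, the expected largest gap between frequency and probability over this class is $O(n\sqrt{\ln N/N})$.
- **(F5)** (Spherical cap bound.) A fixed coordinate of a uniform unit vector in $\mathbb R^m$ exceeds $v>0$ with probability at most $\mathrm e^{-mv^2/2}$.

The first lemma is the constrained form of a lemma of Van Waerebeke et al. (2025).

**Lemma C.1.** *We have $\|\theta^*-\theta_r^*\|\le D_0=\rho L/\mu$.*

**Proof.** Let $v=\theta^*-\theta_r^*$. Strong convexity and the two optimality conditions give
$$\mu\|v\|^2\le\langle\nabla\mathcal L_r(\theta^*)-\nabla\mathcal L_r(\theta_r^*),v\rangle\le-\rho\langle\nabla\mathcal L_f(\theta^*),v\rangle\le\rho L\|v\|.\qquad∎$$

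**Lemma C.2** (Noise). *Let $0<\alpha\le1$ and $\delta\le\alpha$. There is a symmetric density $h_\alpha$ on $\mathbb R^d$, with second moment $O(d\kappa(\alpha)^2D_0^2)$, such that*
$$\int\big(h_\alpha(x-v)-\mathrm e^\alpha h_\alpha(x)\big)_+\,dx\le\delta/2\qquad\text{whenever }\|v\|\le2D_0 .$$

**Proof.** Write $\Lambda=\Lambda(\alpha)$. If $\Lambda=d$, take $h_\alpha(x)\propto\exp(-\alpha\|x\|/2D_0)$, as in Hardt and Talwar (2010). The integrand vanishes, and the second moment is $4d(d+1)D_0^2/\alpha^2$.

Otherwise $\Lambda=1+\ln(\alpha/\delta)$. Take a Gaussian with standard deviation $8D_0\kappa(\alpha)$ in each coordinate. For $v\ne0$, the log-likelihood ratio under the shifted law is $\ell=sZ+s^2/2$, where $Z$ is standard normal and $0<s\le\alpha/(4\sqrt\Lambda)$. The integral equals
$$\mathbb E(1-\mathrm e^{\alpha-\ell})_+\le\mathbb E(sZ-\alpha/2)_+\le s\,\mathrm e^{-\alpha^2/8s^2}\le\tfrac\alpha4\,\mathrm e^{-2\Lambda}\le\delta/2.\qquad∎$$

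**Lemma C.3** (Smooth maximum). *Let $Z_1,Z_2,\dots$ be independent, with a common even $C^\infty$ density supported in $[-\frac12,\frac12]$. Set*
$$\operatorname{smax}_\omega(t_1,\dots,t_m)=\mathbb E\max_j(t_j+\omega Z_j).$$
*This function is $C^\infty$, convex, nondecreasing, $1$-Lipschitz for the sup norm, and at least $\max_jt_j$. It is the identity when $m=1$. An argument lying at least $\omega$ below another can be deleted without changing the value.*

**Proof.** The function is the convolution of the maximum with a smooth, compactly supported density, which gives the first four properties. The next two follow from $\mathbb EZ_j=0$. The last follows from $|Z_j-Z_{j'}|\le1$. ∎

**Lemma C.4** (Student's law). *Let $B$ have Student's law with $k\ge3$ degrees of freedom and density $f$. Then $\mathbb EB^2\le3$, and for $1\le t\le\sqrt k$,*
$$\mathbb E[B\mathbf 1\{B>t\}]\le3f(t),\qquad\mathbb P(B>t)\le3f(t)/t,\qquad f(t)\ge \mathrm e^{-t^2}/3 .$$

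**Proof.** The variance is $k/(k-2)$. The density is $f(t)=f(0)(1+t^2/k)^{-(k+1)/2}$ with $f(0)\ge1/3$, which gives the last bound. The derivative of $(k+t^2)f(t)$ is $-(k-1)tf(t)$. Hence
$$\mathbb E[B\mathbf 1\{B>t\}]=\frac{k+t^2}{k-1}f(t)\le3f(t).$$
The tail bound follows because $t\,\mathbb P(B>t)\le\mathbb E[B\mathbf 1\{B>t\}]$. ∎
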